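\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\NetReg}{Net-Reg}
\DeclareMathOperator{\NetCCV}{Net-CCV}
\DeclareMathOperator{\NetNum}{Net-Num}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\Lap}{Lap}
\DeclareMathOperator{\Test}{Test}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\bO}{\mathcal{O}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\allowdisplaybreaks

\title{\LARGE\bf Distributed Online Convex Optimization with Private
Adversarial Constraints: The Optimal Number of Constraint Violations
under Slater's Condition}
\author{Claude}
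\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies distributed online convex optimization with adversarial
constraints when the agents' decisions must be $\varepsilon$-differentially
private with respect to the loss and constraint functions. Let $T$ be the
number of rounds, $p$ the dimension, and $\Delta$ the latency of the network,
and let the functions be fixed in advance. We give a private algorithm whose
expected network regret is $\tO(\sqrt{p\Delta T}+p^2/\varepsilon)$ and whose
expected network cumulative constraint violation is
$\tO(p^2/\varepsilon+p\Delta)$, which is polylogarithmic in $T$. Under Slater's
condition, its decisions are exactly feasible in all but
$\tO(p^2/\varepsilon+p\Delta)$ rounds in expectation. We prove that this number
is optimal up to logarithmic factors, even if a Slater point is known and
regret of order $T/\sqrt p$ is allowed. Privacy is therefore $p$ times more
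costly online than offline. Without Slater's condition, every private
algorithm can be made to violate the constraints in all $T$ rounds. The upper
bounds are information-theoretic: the algorithm takes time exponential in $p$.
\end{abstract}

\section{INTRODUCTION}

In online convex optimization, a decision maker repeatedly commits to a point
$x_t$ of a convex set $\X\subseteq\mathbb{R}^p$ and then learns a convex loss
function $l_t$. Its regret is the amount by which its total loss exceeds that
of the best fixed point. After $T$ rounds, the optimal order of regret is
$\sqrt T$ \cite{zinkevich,hazan}.

\subsection{Online Convex Optimization with Adversarial Constraints}

With adversarial constraints, each round also brings a requirement
$g_t(x)\le\mathbf 0$ that is disclosed only after the decision \cite{neely}.
Yuan and Lamperski \cite{yuan} proposed to add up the positive parts of the
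constraint values, so that slack in one round cannot hide a violation in
another. This sum is the cumulative constraint violation.

Yi et al.\ \cite{yi} considered a network in which each agent sees only its
own loss and constraint functions. They obtained $\bO(T^{\max\{c,1-c\}})$
network regret for $c\in(0,1)$, and showed that Slater's condition lowers
their bound on network cumulative constraint violation from $\bO(T^{1-c/2})$
to $\bO(T^{1-c})$. For a single decision maker, later works dispensed with
Slater's condition. At $\bO(\sqrt T)$ regret, the violation can be made
$\bO(\sqrt T\log T)$ in general \cite{sv24}, $\bO(\sqrt T)$ for fixed $p$
\cite{sarkar}, and $\bO(T^{1/3})$ for $p=2$ \cite{bala}. A trade-off of
$\tO(\sqrt{pT}+T^c)$ regret against $\tO(pT^{1-c})$ violation is given in
\cite{sv25}. All of these bounds concern the total size of the violations,
and they allow an infeasible decision in every round.

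\subsection{Online Optimization with Private Data}

Data privacy is one of the reasons given in \cite{yi} for the distributed
setting. Showing a constraint to one agent only does not keep it secret,
however, because the later decisions of the network react to it and these
decisions can be observed. Differential privacy \cite{dworkroth} rules out
such inference. It has been studied for the loss functions in distributed
online learning, e.g., \cite{chenwang}. Protecting constraints is harder,
since a private algorithm must violate some of them even offline \cite{hsu}.

Offline, under Slater's condition, the exponential mechanism \cite{mcsherry}
on a net of $\X$ violates $\tO(p/\varepsilon)$ constraints. Online, the
closest work is that of Asi et al.\ \cite{asi-real}, who consider $N$ experts
of which one never errs. Their $\varepsilon$-differentially private algorithm
makes $\tO(\log^2N/\varepsilon)$ mistakes, and their lower bound is
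$\Omega(\log N/\varepsilon)$. On a net, this algorithm violates constraints in
$\tO(p^2/\varepsilon)$ rounds, but it has no loss functions and no regret
guarantee. When there are losses and no constraints, the regret bounds in
\cite{agarwal,asi-experts,asi-lazy} have a privacy term that is polynomial in
$N$ or in $T$.

The two tasks pull against each other. The algorithm of \cite{asi-real} is
private because it changes its decision only $\tO(p)$ times, whereas
$\sqrt T$ regret requires the decision to change very often. This leads to the
question of this paper: \emph{in how many rounds must a private network with
near-optimal regret violate its constraints, and does Slater's condition
change the answer?}

\subsection{Main Contributions}

We answer this question up to logarithmic factors.
\begin{itemize}
\item Theorem~\ref{th:convex} gives an $\varepsilon$-differentially private
algorithm with $\tO(\sqrt{p\Delta T}+p^2/\varepsilon)$ network regret and
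$\tO(p^2/\varepsilon+p\Delta)$ network cumulative constraint violation. The
cost of privacy is additive and polylogarithmic in $T$. At $\sqrt T$ regret,
the violation bounds of \cite{yi,sv24,sarkar,bala,sv25} are polynomial in $T$
even without privacy.

\item Theorem~\ref{th:slater} shows that, under Slater's condition, the same
bound holds for the \emph{number} of rounds in which any constraint is
violated. Proposition~\ref{pr:noslater} shows that, without Slater's
condition, this number can be $T$ for every private algorithm.

\item Theorem~\ref{th:lower} gives the matching lower bound
$\Omega(p^2/\varepsilon+p\Delta)$ on the number of violated rounds under
Slater's condition. It also gives the lower bound
$\Omega(p^{3/2}/\varepsilon)$ on cumulative constraint violation. Both exceed
the offline cost $\tO(p/\varepsilon)$ by a power of $p$.
\end{itemize}
To our knowledge, these are the first such bounds for private adversarial
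constraints together with adversarial losses. TABLE~\ref{tab} sets them beside
earlier results. Unlike the first four rows of the table, our bounds hold in
expectation and for functions fixed in advance.

\begin{table}[t]
\caption{Bounds for online convex optimization with adversarial constraints.}
\label{tab}
\centering\footnotesize
\setlength{\tabcolsep}{3pt}
\begin{tabular}{c|c|c|c|c|c|c}
\hline
Reference&Network&Private&Slater&Regret&Cumulative violation&Violated rounds\\
\hline
\cite{yi}&Yes&No&Yes&$\bO(T^{\max\{c,1-c\}})$&$\bO(T^{1-c})$&Not given\\
\cite{sv24}&No&No&No&$\bO(\sqrt T)$&$\bO(\sqrt T\log T)$&Not given\\
\cite{sarkar}, fixed $p$&No&No&No&$\bO(\sqrt T)$&$\bO(\sqrt T)$&Not given\\
\cite{sv25}&No&No&No&$\tO(\sqrt{pT}+T^c)$&$\tO(pT^{1-c})$&Not given\\
\cite{asi-real} on a net&No&Yes&Yes&No guarantee&$\tO(p^2/\varepsilon)$&
$\tO(p^2/\varepsilon)$\\
\hline
This paper&Yes&Yes&No&$\tO(\sqrt{p\Delta T}+p^2/\varepsilon)$&
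$\tO(p^2/\varepsilon+p\Delta)$&$T$ (unavoidable)\\
This paper&Yes&Yes&Yes&$\tO(\sqrt{p\Delta T}+p^2/\varepsilon)$&
$\tO(p^2/\varepsilon+p\Delta)$&$\tilde\Theta(p^2/\varepsilon+p\Delta)$\\
\hline
\end{tabular}
\end{table}

\noindent{\bf Outline}: Section~\ref{sec:problem} states the problem,
Section~\ref{sec:alg} describes the algorithm, and Section~\ref{sec:main}
presents the upper and lower bounds. Section~\ref{sec:concl} lists what remains
open. All proofs are in the Appendix.

\noindent{\bf Notations}: We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the
Euclidean norm and the operator norm, $[\cdot]_+$ for the componentwise
positive part, and $\col(\cdot)$ for a stacked vector. Logarithms are natural.
Functions on a finite set are treated as vectors. $\Lap(b)$ is the
distribution with density $e^{-|z|/b}/(2b)$. The symbols $\bO$ and $\Omega$
hide universal constants in all formal statements. The symbol $\tO$ also hides
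powers of $\log T$ and of the logarithms of the constants in
Assumptions~\ref{as:fun} and~\ref{as:slater}.

\section{Problem Formulation}\label{sec:problem}

We use the setting of \cite{yi}. In round $t\in[T]$, agent $i\in[n]$ picks
$x_{i,t}\in\X$. It is then shown a loss function $l_{i,t}:\X\to\mathbb R$ and
a constraint function $g_{i,t}:\X\to\mathbb R^{m_i}$. The collection
$\{(l_{i,t},g_{i,t})\}$ is called an \emph{instance}. It is arbitrary, but is
fixed before the first round. Put $l_t=\frac1n\sum_il_{i,t}$,
$g_t=\col(g_{1,t},\dots,g_{n,t})$, and
$\mathcal X_T=\{x\in\X:g_t(x)\le\mathbf 0,\ \forall t\in[T]\}$. Network regret,
network cumulative constraint violation, and the number of violated rounds are
\begin{align*}
\NetReg(T)&=\frac1n\sum_{i=1}^n\sum_{t=1}^Tl_t(x_{i,t})
-\min_{x\in\mathcal X_T}\sum_{t=1}^Tl_t(x),\\
\NetCCV(T)&=\frac1n\sum_{i=1}^n\sum_{t=1}^T\|[g_t(x_{i,t})]_+\|,\\
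\NetNum(T)&=\frac1n\sum_{i=1}^n\sum_{t=1}^T
\mathbf 1\{\|[g_t(x_{i,t})]_+\|>0\}.
\end{align*}

\subsection{Graph Theory}

In round $t$, the agents exchange messages along the edges of a directed graph
$\mathcal G_t$ on $[n]$. Information travels one edge per round.

\begin{assumption}\label{as:graph}
There is an integer $B\ge1$ such that the union of any $B$ consecutive graphs
is strongly connected.
\end{assumption}

We call $\Delta=nB$ the \emph{latency}. If the agents forward everything they
know, then every $B$ rounds carry an item to at least one new agent, until all
have it. An observation is therefore known to all agents $\Delta$ rounds after
it is made.

\subsection{Differential Privacy}

\begin{definition}
Two instances are adjacent if they differ for at most one pair $(i,t)$. An
algorithm is $\varepsilon$-differentially private if, for all adjacent
instances $\mathcal I,\mathcal I'$ and every event $E$ determined by the
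decisions $\{x_{i,t}\}_{i\in[n],t\in[T]}$,
\[
\Prob_{\mathcal I}(E)\le e^{\varepsilon}\,\Prob_{\mathcal I'}(E).
\]
\end{definition}

The observer thus sees every decision of every agent. The agents trust each
other, their messages are confidential, and they share a secret random seed.
Our lower bounds also apply to models in which the observer sees more.

\subsection{Assumptions}

\begin{assumption}\label{as:fun}
The set $\X$ is compact and convex, with diameter at most $D$. The functions
$l_{i,t}$ and $g_{i,t}$ are convex and $G$-Lipschitz, and
$|l_{i,t}(x)-l_{i,t}(y)|\le F$ for all $x,y\in\X$. The set $\mathcal X_T$ is
nonempty.
\end{assumption}

\begin{assumption}[Slater's condition]\label{as:slater}
For some $x^\circ\in\X$ and $\varsigma>0$, every component of every
$g_t(x^\circ)$ is at most $-\varsigma$.
\end{assumption}

The agents know $T$, $n$, $B$, $D$, $F$, $G$ and, when
Assumption~\ref{as:slater} is used, $\varsigma$. They do not know $x^\circ$.

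\section{Algorithm Description}\label{sec:alg}

We first reduce the network problem to a learning problem on a finite set, and
then give a private algorithm for the latter.

Fix a radius $\rho\in(0,D]$ and a tolerance $\tau\ge0$. Let $\Y\subseteq\X$ be
a $\rho$-net with $|\Y|\le(1+2D/\rho)^p$. Cut the rounds into consecutive
blocks of length $\Delta$, the last of which may be shorter. A block $I$
defines two functions from $\Y$ to $[0,1]$:
\begin{align}\label{eq:block}
f(y)=\frac1{n\Delta F}\sum_{t\in I}\sum_{i=1}^n
\Big(l_{i,t}(y)-\min_{\X}l_{i,t}\Big),\qquad
v(y)=\frac1\Delta\sum_{t\in I}\mathbf 1\{\|[g_t(y)]_+\|>\tau\}.
\end{align}
All agents know these functions by the end of the following block. As is usual
for delayed feedback \cite{weinberger}, they run two independent copies of a
learner, one for the odd blocks and one for the even blocks. Each copy has
$S=\lceil T/(2\Delta)\rceil$ \emph{steps}, with zero functions for a missing
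block. In step $s$ it outputs $y_s\in\Y$, every agent plays $y_s$ throughout
the corresponding block, and the copy then receives the functions $f_s,v_s$ of
that block. The shared seed ensures that all agents compute the same $y_s$.

The learner groups steps into \emph{segments}, segments into \emph{phases},
and phases into \emph{epochs}. It uses the parameters
\begin{gather}
L=\lceil C_0\log(2S)\rceil,\quad \mu=2e^8L,\quad J=\lceil5e^{10}\mu\rceil,\quad
\Lambda=2+\log|\Y|,\quad K=\lceil6\Lambda\rceil,\nonumber\\
\kappa=\min\Big\{\frac12,\frac{\varepsilon\Delta}{80K(J+1)L+8J^2L^2}\Big\},\quad
\beta=\frac{\kappa}{J(1+\log J)},\quad
\theta_0=\min\Big\{1,\sqrt{\frac{\Lambda}{\beta\kappa S}}\Big\},
\label{eq:par}
\end{gather}
where $C_0$ is a sufficiently large universal constant. No constant has been
optimized. The learner has four components.

\emph{Weights.} Each epoch has a loss weight $\theta\in(0,1]$. Put
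$h_s=\theta f_s+v_s$, and let $\pi_s$ be the distribution on $\Y$ with
\[
\pi_s(y)\propto\exp\Big(-\beta\sum_{r<s,\ r\text{ in the current epoch}}
h_r(y)\Big).
\]
Playing from $\pi_s$ in every step would leak too much. The privacy budget
allows only $\tO(\Lambda)$ samples in an epoch.

\emph{Pool.} Each phase draws independent uniform variables $U_y\in(0,1)$,
$y\in\Y$. The \emph{height} of $y$ is
\[
H_s(y)=\log\big(\mu\pi_s(y)/U_y\big).
\]
A point is inserted into the pool $P$ roughly when its height first reaches
zero. It stays until the phase ends. A segment is a maximal run of steps of
one phase with the same pool.

\emph{Tests.} Thresholds are checked by the sparse vector technique
\cite{dworkroth}. The call $\Test(Q)$ answers yes if $Q+\nu\ge\xi$, and no
otherwise. Here $\nu\sim\Lap(2/(3L))$ is drawn at every call, while
$\xi\sim\Lap(1/(3L))$ is drawn at the start and after every yes.

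\emph{Counters.} Let $C_s\in\mathbb R^P$ be the sum of $h_r$ over the steps
$r<s$ of the current segment. It is released by the binary tree mechanism
\cite{dnpr,chan}. Whenever a dyadic interval of steps, counted from the start
of the segment, is completed, the sum of $h_r$ over this interval is recorded
with independent $\Lap(1/(4\kappa JL))$ noise in each coordinate. Adding at
most $L$ records gives $C_s$ plus noise. We add fresh noise of the same kind
to obtain $C_s+Z_s$, where each coordinate of $Z_s$ is a sum of exactly $L$
independent Laplace variables. As in \cite{agarwal}, the law of $Z_s$ is then
the same throughout the segment. Let $q_s$ be the distribution on $P$ with
$q_s(y)\propto e^{-\kappa C_s(y)}$.

\begin{algorithm}[t]
\caption{Private Pool-Based Learning with Constraints}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input}: the set $\Y$, the number of steps $S$, and the
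parameters \eqref{eq:par}.
\STATE \textbf{Initialize}: $\theta=\theta_0$; an epoch and a phase begin at
step $1$.
\FOR{$s=1,\dots,S$}
\STATE If a phase begins at $s$, set $P=\emptyset$ and $V=0$, and draw new
$\{U_y\}$.
\WHILE{$|P|<\min\{J,|\Y|\}$ and $\Test(\max_{y\notin P}H_s(y))$ answers yes}
\STATE Draw $y\in\Y\setminus P$ with probability proportional to
$e^{4LH_s(y)}$.
\STATE Insert $y$ into $P$ and set $s(y)=s$.
\ENDWHILE
\STATE Select $y_s\in P$ with probability proportional to
$e^{-\kappa(C_s(y)+Z_s(y))}$.
\STATE Observe $f_s,v_s$. Update $V\leftarrow V+\langle q_s,v_s\rangle$ and set
\[
Q=\max\Big\{\max_{y\in P}\log\frac{\pi_{s+1}(y)}{\pi_{s(y)}(y)},\
\log(1+\beta V)\Big\}.
\]
\IF{$\Test(Q-4)$ answers yes}
\STATE The phase is \emph{completed}, and a new one begins at step $s+1$.
\STATE If it was the $K$-th phase of its epoch, halve $\theta$ and begin a new
epoch at step $s+1$.
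\ENDIF
\ENDFOR
\STATE \textbf{Output}: $\{y_s\}$.
\end{algorithmic}
\end{algorithm}

The components are combined in Algorithm~\ref{alg}. In the definition of $Q$,
$\pi_{s+1}$ is computed within the current epoch. If $P$ is empty in some
step, the algorithm selects a fixed point, leaves $V$ unchanged, and omits the
first term of $Q$.

The key point is that \emph{the algorithm profits whenever it has to spend
privacy budget}. If many points have to be inserted, then the weight of one of
them keeps rising after its insertion. By following that point, the algorithm
gets ahead of the weights $\pi_s$ by $1/\beta$. After $K$ phases its regret in
the epoch is negative. It can then forget its data, which restores the privacy
budget, and the negative regret pays for halving $\theta$. Only
$\bO(\log S)$ halvings are possible.

Several ingredients have precedents. Exponential weights with few private
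samples are used in \cite{asi-real}. Reusing the variables $U_y$ is a form of
the coupling behind the lazy leader of \cite{kalai}. Pools of experts appear in
small-memory learning \cite{peng}, and restarts after negative regret in bandit
convex optimization \cite{bubeck}. Halving $\theta$ is a discrete form of the
exponential penalty of \cite{sv24}. The new step is the gain per phase in
Lemma~\ref{le:pool}.

\section{Performance Analysis}\label{sec:main}

\subsection{Preliminary Results}

We begin with privacy, which needs no assumption on feasibility.

\begin{lemma}\label{le:priv}
The distributed algorithm of Section~\ref{sec:alg} is
$\varepsilon$-differentially private.
\end{lemma}
\begin{proof}
See Appendix~\ref{ap:priv}.
\end{proof}

Call the variables $U_y$, the noise in the tests, and the inserted points the
\emph{schedule}. The schedule determines all pools, segments, phases, and
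epochs. It is independent of the noise in the counters, because $V$ is
computed from $q_s$ and not from $y_s$.

Consider a phase whose segments are $[s_{j-1},s_j)$, with pools $P_j$, for
$j\in[k]$. Its \emph{gain} is
\begin{align}\label{eq:gain}
\Gamma=\sum_{j=1}^k\max_{y\in P_j}\log\frac{\pi_{s_j}(y)}{\pi_{s_{j-1}}(y)}.
\end{align}
Below, $V$ denotes the value at the end of the phase.

\begin{lemma}\label{le:pool}
With probability at least $1-1/S$ over the schedule, every phase has the
following properties.
\begin{enumerate}
\item[(a)] The pool is nonempty in every step, and there are at most $J$
segments.
\item[(b)] $\Gamma\ge-1$ and $\beta V\le e^5$.
\item[(c)] If the phase is completed, then $\Gamma\ge2$ or $\beta V\ge12$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{ap:pool}.
\end{proof}

Either alternative in (c) lowers the regret of the epoch by at least
$1/(\beta\theta)$. This leads to the following bounds for the finite problem.

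\begin{lemma}\label{le:core}
Let $f_s,v_s:\Y\to[0,1]$ be arbitrary functions fixed in advance, and let
$y^*\in\Y$ satisfy $v_s(y^*)=0$ for all $s$. Then Algorithm~\ref{alg} satisfies
\begin{subequations}
\begin{align}
\E\sum_{s=1}^S\big(f_s(y_s)-f_s(y^*)\big)
&=\bO\Big(L\sqrt{\Lambda S}+L^2\Lambda
+\frac{L^6\Lambda^2}{\varepsilon\Delta}\Big),\label{eq:corereg}\\
\E\sum_{s=1}^Sv_s(y_s)
&=\bO\Big(L^3\Lambda+\frac{L^7\Lambda^2}{\varepsilon\Delta}\Big).
\label{eq:corevio}
\end{align}
\end{subequations}
\end{lemma}
\begin{proof}
See Appendix~\ref{ap:core}.
\end{proof}

Lemma~\ref{le:core} does not use convexity. With $v_s\equiv0$ and $\Delta=1$,
it gives regret $\tO(\sqrt{T\log N}+\log^2N/\varepsilon)$ for
$\varepsilon$-differentially private prediction with $N$ experts. For
comparison, the privacy term is linear in $N$ in \cite{agarwal}, and it grows
as $T^{1/3}$ in \cite{asi-experts,asi-lazy} under the weaker notion of
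approximate differential privacy.

\subsection{Convex Scenario}

Without Slater's condition, the net may contain no feasible point, so we use a
small positive tolerance.

\begin{theorem}\label{th:convex}
Let Assumptions~\ref{as:graph} and~\ref{as:fun} hold. Choose
$\rho=\min\{D,F/G\}/T$ and $\tau=\sqrt nG\rho$. Then the algorithm of
Section~\ref{sec:alg} is $\varepsilon$-differentially private, and
\begin{subequations}
\begin{align}
\E\NetReg(T)&=F\cdot\tO\big(\sqrt{p\Delta T}+p^2/\varepsilon\big),
\label{eq:reg}\\
\E\NetCCV(T)&=\sqrt nGD\cdot\tO\big(p^2/\varepsilon+p\Delta\big).
\label{eq:ccv}
\end{align}
\end{subequations}
\end{theorem}
\begin{proof}
See Appendix~\ref{ap:upper}.
\end{proof}

As a function of $T$, the regret is optimal up to logarithmic factors, and its
leading term does not depend on $\varepsilon$. In \cite{yi}, a violation bound
logarithmic in $T$ needs both strongly convex losses and Slater's condition.
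Theorem~\ref{th:convex} needs neither, at the price of a polynomial dependence
on $p$.

\subsection{Slater's Condition Scenario}

Under Slater's condition, the tolerance can be set to zero.

\begin{theorem}\label{th:slater}
Let Assumptions~\ref{as:graph}--\ref{as:slater} hold. Choose
$\rho=\min\{D,F/G,\varsigma/G\}/T$ and $\tau=0$. Then the algorithm of
Section~\ref{sec:alg} is $\varepsilon$-differentially private, satisfies
\eqref{eq:reg} and \eqref{eq:ccv}, and
\begin{align}\label{eq:num}
\E\NetNum(T)=\tO\big(p^2/\varepsilon+p\Delta\big).
\end{align}
\end{theorem}
\begin{proof}
See Appendix~\ref{ap:upper}.
\end{proof}

The margin enters \eqref{eq:num} only through $\log(1/\varsigma)$, whereas the
bound of \cite{yi} is proportional to $1/\varsigma$. Some margin is needed,
even for a time-invariant constraint in dimension one.

\begin{proposition}\label{pr:noslater}
Let $\X=[0,1]$ and $l_{i,t}\equiv0$. For every $\varepsilon$-differentially
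private algorithm there is $a\in[0,1]$ such that the constraints
$g_{i,t}(x)=|x-a|$ give $\NetNum(T)=T$ almost surely.
\end{proposition}
\begin{proof}
See Appendix~\ref{ap:noslater}.
\end{proof}

\subsection{Lower Bounds}

\begin{theorem}\label{th:lower}
There is a universal constant $c>0$ with the following property. Let $p\ge3$,
let $k$ be an integer with $1\le k\le(p-1)/2$, let $\varepsilon\in(0,1]$, and
let $T\ge400k(p/\varepsilon+\Delta)$. There are a set
$\X\subseteq\mathbb R^p$ and a family of instances that satisfy
Assumptions~\ref{as:fun} and~\ref{as:slater} with $D=9$, $G=8$, and
$F=\varsigma=1$, and that share one linear loss and one Slater point, for
which the following hold.
\begin{enumerate}
\item[(a)] For any graphs, every $\varepsilon$-differentially private algorithm
with $\E\NetReg(T)\le cT/\sqrt k$ on the whole family has, on some instance of
the family,
\[
\E\NetNum(T)\ge ckp/\varepsilon,\qquad
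\E\NetCCV(T)\ge c\sqrt k\,p/\varepsilon.
\]
\item[(b)] If $n\ge4$, there are graphs satisfying Assumption~\ref{as:graph}
for which the same holds with $\Delta$ in place of $p/\varepsilon$, whether or
not the algorithm is private.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{ap:lower}.
\end{proof}

In part (a), the constraints force the network to output order $k$ linearly
independent points close to a secret subspace. Each of them discloses order
$p$ bits. The proof combines the packing argument of \cite{hardt} with the
hidden-subspace idea that \cite{marsden} used for memory lower bounds. Taking
$k=\lfloor(p-1)/2\rfloor$ and comparing with Theorem~\ref{th:slater} gives the
main conclusion.

\begin{corollary}\label{co:main}
Let $p\ge3$, $n\ge4$, and $\varepsilon\in(0,1]$, and let $D,F,G,\varsigma$ be
as in Theorem~\ref{th:lower}. Let $T\ge200p(p/\varepsilon+\Delta)$ be large
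enough that the bound \eqref{eq:reg} is at most $cT/\sqrt p$. Fix any regret
budget between these two quantities. Among the $\varepsilon$-differentially
private algorithms that meet this budget, the least possible value of
$\E\NetNum(T)$, in the worst case over sets, graphs, and instances satisfying
Assumptions~\ref{as:graph}--\ref{as:slater}, is
\[
\tilde\Theta\Big(\frac{p^2}{\varepsilon}+p\Delta\Big).
\]
\end{corollary}

Over this whole range, accepting more regret saves at most logarithmic factors
in the number of violated rounds. Moreover, the costs of privacy and of latency
add rather than multiply.

\section{CONCLUSION}\label{sec:concl}

Under Slater's condition, we determined up to logarithmic factors how often a
differentially private network with near-optimal regret must violate
adversarial constraints. Without that condition it can be forced to violate
them in every round, although the total size of the violations can still be
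kept polylogarithmic in $T$. Three questions are left open. First, the privacy
term for cumulative constraint violation is only located between
$p^{3/2}/\varepsilon$ and $p^2/\varepsilon$. Second, our algorithm needs
computation and messages of size exponential in $p$. Third, we have not
treated adversaries that react to the decisions, or agents that distrust one
another.

\appendix

\subsection{Useful Lemmas}

The first lemma is the privacy guarantee of the sparse vector technique.

\begin{lemma}[Theorem~3.23 in \cite{dworkroth}]\label{le:svt}
Let $Q_1,\dots,Q_r$ be functions whose values on two given inputs differ by at
most $a$. Let $\xi\sim\Lap(\sigma)$ and $\nu_j\sim\Lap(2\sigma)$ be
independent, and let the $j$-th answer be yes if $Q_j+\nu_j\ge\xi$. For each of
the strings $(\text{no},\dots,\text{no},\text{yes})$ and
$(\text{no},\dots,\text{no})$, the probabilities under the two inputs are
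within a factor $e^{2a/\sigma}$.
\end{lemma}

\begin{lemma}\label{le:gauss}
(a) If $A\in\mathbb R^{d\times k}$ with $k\le d$ has independent
$\mathcal N(0,1/d)$ entries, then $\Prob(\|A\|\le4)\ge1/2$.
(b) If $Z\sim\mathcal N(z,I_d/d)$, then
$\Prob(\|Z\|\le a)\le(\sqrt e\,a)^d$ for all $z\in\mathbb R^d$ and $a>0$.
\end{lemma}
\begin{proof}
Part (a) follows from $\E\|A\|\le1+\sqrt{k/d}$ \cite{davidson} and Markov's
inequality. For (b), the density of $Z$ is at most $(d/2\pi)^{d/2}$, so
\[
\Prob(\|Z\|\le a)\le e^{d/2}\,\E e^{-d\|Z\|^2/(2a^2)}
\le e^{d/2}(d/2\pi)^{d/2}(2\pi a^2/d)^{d/2}=(\sqrt e\,a)^d.\qedhere
\]
\end{proof}

The last lemma treats one segment. Let $\tilde q_s$ be the law of $y_s$ given
the schedule.

\begin{lemma}\label{le:seg}
Let $I$ be a segment with a nonempty pool $P$. Then
$q_s/2\le\tilde q_s\le2q_s$ for $s\in I$, and
\begin{align}\label{eq:seg}
\sum_{s\in I}\Big\langle\tilde q_s,\theta f_s+\frac{v_s}2\Big\rangle
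\le\min_{y\in P}\sum_{s\in I}h_s(y)+\frac{1+\log J}{\kappa}+\kappa\theta^2|I|.
\end{align}
\end{lemma}
\begin{proof}
Let $Z$ have the common law of the $Z_s$, $s\in I$. The norm $\|Z\|_\infty$ is
bounded by a sum of at most $JL$ independent exponential variables with mean
$1/(4\kappa JL)$. Hence
\[
\kappa\E\|Z\|_\infty\le\frac14,\qquad
\E e^{2\kappa\|Z\|_\infty}\le\Big(1-\frac1{2JL}\Big)^{-JL}\le2.
\]
By Jensen's inequality, also $\E e^{-2\kappa\|Z\|_\infty}\ge1/2$. Adding $Z$ to
$C_s$ changes each selection probability by a factor between
$e^{-2\kappa\|Z\|_\infty}$ and $e^{2\kappa\|Z\|_\infty}$. This proves the first
claim.

Define $\Psi(C)=-\kappa^{-1}\E\log\sum_{y\in P}e^{-\kappa(C(y)+Z(y))}$. For any
distribution $q$ and any $h\ge0$,
\[
-\kappa^{-1}\log\langle q,e^{-\kappa h}\rangle
\ge\langle q,h-\kappa h^2/2\rangle.
\]
Apply this with $q\propto e^{-\kappa(C_s+Z)}$ and average over $Z$. Since
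$h_s^2/2\le\theta^2+v_s$ and $\kappa\le1/2$,
\[
\Psi(C_s+h_s)-\Psi(C_s)
\ge\langle\tilde q_s,\theta f_s+v_s/2\rangle-\kappa\theta^2.
\]
Sum over $s\in I$. Then \eqref{eq:seg} follows from $\Psi(C)\le\min_yC(y)$ and
$\Psi(0)\ge-\E\|Z\|_\infty-\kappa^{-1}\log J$.
\end{proof}

\subsection{Proof of Lemma~\ref{le:priv}}\label{ap:priv}

Put $\gamma=1/\Delta$. By \eqref{eq:block}, adjacent instances give the same
functions except in one step of one copy, where each of $f_s$ and $v_s$ changes
by at most $\gamma$ at every point. The copies are independent, so it suffices
to consider this copy.

Condition on the variables $U_y$ of all phases, which can be drawn in advance.
Let the \emph{transcript} consist of the answers of the tests, the inserted
points, and the noisy dyadic sums. The outputs are obtained from the transcript
and independent randomness.

Fix a transcript. It determines the pools, segments, phases, epochs, and values
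of $\theta$. Every query and every score is then a fixed function of the input.
The likelihood of the transcript is a product with one factor for each run of
tests that share a value of $\xi$, one for each insertion, and one for each
dyadic sum. An epoch uses only its own data and begins with a new $\xi$. Thus
only the factors of the epoch that contains the changed step can differ. We
bound them in turn.

\noindent{\bf (i)} The function $h_s$ changes by at most $2\gamma$, so every
$\log\pi_r(y)$ changes by at most $4\beta\gamma$. Likewise, every $q_r(y)$
changes by a factor of at most $e^{4\kappa\gamma}$. The values $V$ and $V'$
under the two inputs therefore satisfy
\[
1+\beta V'\le1+\beta(e^{4\kappa\gamma}V+\gamma)
\le e^{4\kappa\gamma+\beta\gamma}(1+\beta V),
\]
and the same with $V$ and $V'$ exchanged. Since $\beta\le\kappa$, every query
changes by at most $8\kappa\gamma$. By Lemma~\ref{le:svt} with $\sigma=1/(3L)$,
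each run changes the log-likelihood by at most $48\kappa\gamma L$. A phase has
at most $J+1$ runs, so an epoch has at most $K(J+1)$.

\noindent{\bf (ii)} Every exponent $4LH_r(y)$ changes by at most
$16\beta\gamma L$. Including the normalization, each insertion changes the
log-likelihood by at most $32\kappa\gamma L$. An epoch has at most $KJ$
insertions.

\noindent{\bf (iii)} The changed step lies in at most $1+\log_2S\le L$ dyadic
intervals, and each of their sums changes by at most $2\gamma J$ in
$\ell_1$-norm. The log-likelihood changes by at most
$L\cdot2\gamma J\cdot4\kappa JL=8\kappa\gamma J^2L^2$.

The total is at most $\kappa\gamma(80K(J+1)L+8J^2L^2)$, which is at most
$\varepsilon$ by \eqref{eq:par}.

\subsection{Proof of Lemma~\ref{le:pool}}\label{ap:pool}

\noindent{\bf (i) The good event.}
Consider a phase that begins at step $s_0$, and condition on the schedule
before it. Define $\pi_s$ for all $s\in[s_0,S+1]$ as if the current epoch never
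ended. The instance is fixed in advance, so these distributions are now
deterministic, while the variables $U_y$ of the phase are independent and
uniform. Put
\[
\pi_s^*(y)=\max_{s_0\le r\le s}\pi_r(y),\qquad M_s=\sum_{y\in\Y}\pi_s^*(y).
\]
We claim that, for each $s\in[s_0,S+1]$, each of the following fails with
probability at most $e^{-L}$.
\begin{enumerate}
\item[(E1)] Some $y$ has $\pi_{s_0}(y)\le2\pi_s(y)$ and $H_s(y)\ge8$.
\item[(E2)] If $M_s>2e^8$, some $y$ has $\pi_s^*(y)\ge e^8\pi_{s_0}(y)$ and
$\mu\pi_s^*(y)\ge e^8U_y$. If $M_s\le2e^8$, fewer than $J$ points have
$e^2\mu\pi_s^*(y)\ge U_y$.
\item[(E3)] $\sum_y\min\{1,e^{2H_s(y)}\}\le2\mu e^L$.
\end{enumerate}
For fixed weights $w_y\ge0$ with $\sum_yw_y\ge1/2$, we have
\begin{align}\label{eq:hit}
\Prob(\mu w_y<e^8U_y,\ \forall y)
=\prod_y[1-e^{-8}\mu w_y]_+\le\exp(-e^{-8}\mu/2)=e^{-L}.
\end{align}
The set $\{y:\pi_{s_0}(y)\le2\pi_s(y)\}$ has $\pi_s$-mass at least $1/2$, so
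\eqref{eq:hit} covers (E1). If $M_s>2e^8$, the set
$\{y:\pi_s^*(y)\ge e^8\pi_{s_0}(y)\}$ has $\pi_s^*$-mass at least
$M_s-e^8\ge1/2$, so \eqref{eq:hit} covers the first case of (E2). In the second
case, the number $X$ of points in question is a sum of independent indicators
with $\E X\le2e^{10}\mu$. Hence
$\Prob(X\ge J)\le e^{(e-1)\E X-J}\le e^{-L}$. For (E3), use
$\E\min\{1,(a/U_y)^2\}\le2a$ for $a\ge0$, and Markov's inequality. This proves
the claim.

We require two more properties.
\begin{enumerate}
\item[(E4)] A test answers yes only if its argument is at least $-1$, and no
only if its argument is at most $1$.
\item[(E5)] Every point has height at least $-2$ when it is inserted.
\end{enumerate}
For one test, (E4) holds when $|\nu|\le2/3$ and $|\xi|\le1/3$, and each of
these fails with probability $e^{-L}$. Suppose that (E3) holds and that the
test preceding an insertion satisfies (E4). Then some point outside the pool
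has height at least $-1$. The probability of drawing a point of height below
$-2$ is thus at most
\[
\sum_{y:H_s(y)<-2}e^{4L(H_s(y)+1)}
\le e^{4-4L}\sum_{y:H_s(y)<-2}e^{2H_s(y)}
\le4Le^{12-3L}\le e^{-L},
\]
where we used $L\ge9$.

There are at most $S$ phases, $S(J+2)$ tests, and $SJ$ insertions. The total
failure probability is at most $(3S(S+1)+2S(J+2)+SJ)e^{-L}$. Since $J=\bO(L)$,
this is at most $1/S$ when $C_0$ is large. From now on assume (E1)--(E5), and
fix a phase that begins at $s_0$. Since $0\le h_s\le2$ and $\beta\le1/2$,
\begin{align}\label{eq:slow}
|H_{s+1}(y)-H_s(y)|\le1.
\end{align}

\noindent{\bf (ii) The pool never fills up.}
We show by induction on the steps $s$ of the phase that, after the insertions
of step $s$,
\begin{align}\label{eq:inv}
|P|<J\quad\text{and}\quad H_s(y)\le1,\ \forall y\notin P.
\end{align}
Suppose that \eqref{eq:inv} holds for all earlier steps of the phase. Together
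with \eqref{eq:slow}, it gives
\begin{align}\label{eq:entry}
H_{s(y)}(y)\le2\quad\text{for every inserted $y$ with } s_0<s(y)\le s.
\end{align}

Assume that $M_s>2e^8$. By (E2), there are $y$ and $r\in(s_0,s]$ with
$\pi_r(y)\ge e^8\pi_{s_0}(y)$ and $H_r(y)\ge8$. Then $H_{r-1}(y)\ge7$, so $y$
was in the pool in step $r-1$. The quantity $\log(\pi_r(y)/\pi_{s(y)}(y))$ is
at least $8$ if $s(y)=s_0$, and at least $8-2=6$ otherwise, by
\eqref{eq:entry}. Hence $Q\ge6$ in step $r-1$. By (E4), the phase was completed
in step $r-1<s$, which is a contradiction.

Therefore $M_s\le2e^8$. By (E5), every point in the pool has
$e^2\mu\pi_s^*(y)\ge U_y$, so (E2) gives $|P|<J$. The insertion loop thus ended
with $P=\Y$ or with the answer no. In both cases \eqref{eq:inv} holds, in the
second by (E4). This completes the induction.

By (E1) with $s=s_0$ and \eqref{eq:inv}, the pool is nonempty from the first
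step on. Every segment begins with an insertion. This proves (a).

\noindent{\bf (iii) The gain.}
Let $\Gamma_i$ be the sum of the first $i$ terms in \eqref{eq:gain}, with
$\Gamma_0=0$. A point inserted in step $s_j$ belongs to $P_{j+1},\dots,P_k$.
Hence
\begin{align}\label{eq:follow}
\Gamma_i-\Gamma_j\ge\log\frac{\pi_{s_i}(y)}{\pi_{s_j}(y)}
=H_{s_i}(y)-H_{s_j}(y)\quad\text{if } s(y)=s_j\text{ and } j<i.
\end{align}
We show by induction that
\begin{align}\label{eq:cover}
\Gamma_i\ge-\log2,\quad i=0,\dots,k.
\end{align}
Let $i\ge1$, and take $y$ from (E1) with $s=s_i$. By \eqref{eq:slow} and
\eqref{eq:inv}, $y$ was in the pool in step $s_i-1$, so $s(y)=s_j$ for some
$j<i$. If $j=0$, then \eqref{eq:follow} and $\pi_{s_0}(y)\le2\pi_{s_i}(y)$ give
$\Gamma_i\ge-\log2$. If $j>0$, then \eqref{eq:follow} and \eqref{eq:entry} give
$\Gamma_i\ge\Gamma_j+6$. This proves \eqref{eq:cover}, and so $\Gamma\ge-1$.

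Before the last step of the phase, either $V=0$ or the previous test of $Q$
answered no. In both cases $1+\beta V\le e^5$ at that time. The last step adds
at most $\beta\le1$ to $\beta V$. This proves (b).

If the phase is completed, then $Q\ge3$ in its last step, by (E4). One
possibility is that $\beta V\ge e^3-1\ge12$. The other is that some $y$ with
$s(y)=s_j$, $j<k$, has $\log(\pi_{s_k}(y)/\pi_{s_j}(y))\ge3$. Then
\eqref{eq:follow} and \eqref{eq:cover} give $\Gamma\ge3-\log2\ge2$. This
proves (c).

\subsection{Proof of Lemma~\ref{le:core}}\label{ap:core}

The schedules excluded in Lemma~\ref{le:pool} contribute at most $1$ to each
expectation. Fix any other schedule.

\noindent{\bf (i) One phase.}
Within an epoch, let
\[
\Phi_s=-\frac1\beta\log\Big(\frac1{|\Y|}\sum_{y\in\Y}
\exp\Big(-\beta\sum_{r<s,\ r\text{ in the epoch}}h_r(y)\Big)\Big).
\]
For every $y$ and $s<s'$,
\[
\sum_{r=s}^{s'-1}h_r(y)
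=\Phi_{s'}-\Phi_s-\frac1\beta\log\frac{\pi_{s'}(y)}{\pi_s(y)}.
\]
Insert this into \eqref{eq:seg}, and sum over the at most $J$ segments of a
phase $[s_0,s_k)$. We have $J(1+\log J)/\kappa=1/\beta$, and
Lemma~\ref{le:seg} gives $\sum_s\langle\tilde q_s,v_s\rangle\ge V/2$.
Therefore
\begin{align}\label{eq:phase}
\theta\sum_{s=s_0}^{s_k-1}\langle\tilde q_s,f_s\rangle
\le\Phi_{s_k}-\Phi_{s_0}+\frac{1-\Gamma-\beta V/4}{\beta}
+\kappa\theta^2(s_k-s_0).
\end{align}
By Lemma~\ref{le:pool}, the numerator $1-\Gamma-\beta V/4$ is at most $-1$ for
a completed phase, and at most $2$ for any phase.

\noindent{\bf (ii) One epoch.}
Number the epochs $j=0,\dots,E$. Epoch $j$ has weight
$\theta_j=2^{-j}\theta_0$. Let $K_j$ be its number of completed phases, and let
$R_j$ be the sum of $\langle\tilde q_s,f_s\rangle-f_s(y^*)$ over its steps.

The potential $\Phi$ is zero at the start of the epoch. Since $v_s(y^*)=0$, it
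is at most $\theta_j\sum_sf_s(y^*)+\beta^{-1}\log|\Y|$ at the end. At most one
phase is not completed, and $\kappa\theta_j^2S\le\Lambda/\beta$ by
\eqref{eq:par}. Summing \eqref{eq:phase} over the phases gives
\begin{align}\label{eq:epoch}
R_j\le\frac{\log|\Y|+2+\Lambda-K_j}{\beta\theta_j}
=\frac{2\Lambda-K_j}{\beta\theta_j}.
\end{align}
For $j<E$ we have $K_j=K\ge6\Lambda$, and hence
\begin{align}\label{eq:neg}
R_j\le-\frac{4\Lambda}{\beta\theta_j}.
\end{align}

\noindent{\bf (iii) Regret.}
If $E\ge1$, then \eqref{eq:epoch} gives $R_E\le4\Lambda/(\beta\theta_{E-1})$,
so $\sum_jR_j\le0$ by \eqref{eq:neg}. If $E=0$, then
\[
R_0\le\frac{2\Lambda}{\beta\theta_0}
\le\frac{2\Lambda}\beta+2\sqrt{\Lambda SJ(1+\log J)}.
\]
By \eqref{eq:par}, $J(1+\log J)=\bO(L^2)$ and
\begin{align}\label{eq:beta}
\frac1\beta=\bO\Big(L^2+\frac{L^6\Lambda}{\varepsilon\Delta}\Big).
\end{align}
This proves \eqref{eq:corereg}.

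\noindent{\bf (iv) Violation.}
We always have $R_j\ge-S$. Thus \eqref{eq:neg} gives $2^j\le S$ for $j<E$, and
there are at most $2+\log_2S\le L+1$ epochs. Each has at most $K$ phases. By
Lemmas~\ref{le:seg} and~\ref{le:pool}, each phase has
$\sum_s\langle\tilde q_s,v_s\rangle\le2V\le2e^5/\beta$. The total is at most
$2e^5(L+1)K/\beta$, and \eqref{eq:beta} gives \eqref{eq:corevio}.

\subsection{Proof of Theorems~\ref{th:convex} and~\ref{th:slater}}
\label{ap:upper}

Privacy is Lemma~\ref{le:priv}. Let $x^*$ minimize $\sum_tl_t$ over
$\mathcal X_T$.

\noindent{\bf (i)} We first find $y^*\in\Y$ such that
\begin{align}\label{eq:ystar}
\|[g_t(y^*)]_+\|\le\tau,\qquad l_t(y^*)\le l_t(x^*)+2F/T,\qquad\forall t\in[T].
\end{align}
For Theorem~\ref{th:convex}, take $y^*$ within distance $\rho$ of $x^*$, and
note that $g_t$ is $\sqrt nG$-Lipschitz. For Theorem~\ref{th:slater}, put
$x'=(1-1/T)x^*+x^\circ/T$. By convexity, every component of $g_t(x')$ is at
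most $-\varsigma/T$, and $l_t(x')\le l_t(x^*)+F/T$. Take $y^*$ within distance
$\rho$ of $x'$, and use $G\rho\le\min\{F,\varsigma\}/T$.

\noindent{\bf (ii)} By \eqref{eq:ystar}, $v_s(y^*)=0$ in both copies, so
Lemma~\ref{le:core} applies to each, with $\Lambda=\tO(p)$. All agents play the
same point $x_t$. By \eqref{eq:block} and \eqref{eq:ystar}, $\NetReg(T)$ is at
most $2F$ plus $F\Delta$ times the sum of the regrets of the two copies against
$y^*$. Since $\Delta S\le T+\Delta$, \eqref{eq:corereg} gives
\[
\E\NetReg(T)=F\cdot\tO\big(\sqrt{p\Delta T}+p\Delta+p^2/\varepsilon\big).
\]
If $p\Delta\le T$, the middle term is at most the first. Otherwise,
$\NetReg(T)\le FT\le F\sqrt{p\Delta T}$. This proves \eqref{eq:reg}.

\noindent{\bf (iii)} Let $N_\tau$ be the number of rounds with
$\|[g_t(x_t)]_+\|>\tau$. It equals $\Delta$ times the sum of $v_s(y_s)$ over
both copies. By \eqref{eq:corevio},
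$\E N_\tau=\tO(p\Delta+p^2/\varepsilon)$. For $\tau=0$ this is \eqref{eq:num}.
Finally, $\|[g_t(x)]_+\|\le\sqrt nG\|x-x^*\|\le\sqrt nGD$ on $\X$. Hence
$\NetCCV(T)\le T\tau+\sqrt nGDN_\tau\le\sqrt nGD(1+N_\tau)$, which proves
\eqref{eq:ccv}.

\subsection{Proof of Proposition~\ref{pr:noslater}}\label{ap:noslater}

Let $\Prob_0$ refer to the instance with $g_{i,t}\equiv0$. Under $\Prob_0$,
the law of each $x_{i,t}$ has at most countably many atoms. Choose
$a\in[0,1]$ that is not an atom of any of these laws. The instance in the
statement differs from the zero instance for $nT$ pairs $(i,t)$. Applying the
definition of privacy $nT$ times gives
$\Prob(x_{i,t}=a)\le e^{\varepsilon nT}\Prob_0(x_{i,t}=a)=0$ for all $i$ and
$t$. Since $a$ is the only feasible point, the claim follows.

\subsection{Proof of Theorem~\ref{th:lower}}\label{ap:lower}

\noindent{\bf (i) The instances.}
Let $d=\lfloor(p-1)/2\rfloor$, so that $k\le d$ and $p/4\le d\le p/2$. Write
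$x=(u,w,r)\in\mathbb R^k\times\mathbb R^d\times\mathbb R$, with any remaining
coordinates fixed at zero. Let
\[
\X=\{x:\|u\|\le1,\ \|w\|\le4,\ 0\le r\le1\},\qquad l_{i,t}(x)=r.
\]
An instance has two hidden parameters: a vector $u^*\in\{\pm1/\sqrt k\}^k$ and
a matrix $A\in\mathbb R^{d\times k}$ with $\|A\|\le4$. For $0\le j\le k$, put
\[
\phi_j(x)=\|w-Au\|+\Big(\sum_{a=1}^j(u_a-u_a^*)^2\Big)^{1/2}.
\]
Agents $2,\dots,n$ always receive the constraint function $-1$. In each round,
agent $1$ receives $-1$, or some $\phi_j(x)-2r$, or some $|u_j-u_j^*|-2r$. The
family consists of all such instances.

These functions are convex and $8$-Lipschitz, and they are at most $-1$ at
$x^\circ=(0,0,1)$. The point $(u^*,Au^*,0)$ is feasible and has zero loss.
Hence the assumptions hold, and
\begin{align}\label{eq:regr}
\NetReg(T)=\frac1n\sum_{i=1}^n\sum_{t=1}^Tr_{i,t}.
\end{align}
We draw an instance at random and bound the averaged performance, which
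suffices. Throughout, $u^*$ is uniform. The matrix $A$ is independent of $u^*$,
and is a matrix of independent $\mathcal N(0,1/d)$ entries conditioned on
$\|A\|\le4$.

\noindent{\bf (ii) Part (a): few violations force accurate decisions.}
Put
\[
\delta=\frac{e^{-41}}{24\sqrt k},\qquad\ell=\lceil d/\varepsilon\rceil,\qquad
N=(k+1)\ell,\qquad\alpha=\frac{200N}T.
\]
Then $kd/\varepsilon\le N\le4kd/\varepsilon$, and $\alpha\le1$. Mark each round
independently with probability $\alpha$, and call the first $N$ marked rounds
\emph{active}. Split the indices $1,\dots,N$ into consecutive \emph{stages}
$0,\dots,k$ of size $\ell$. In an active round whose index lies in stage $j$,
agent $1$ receives $\phi_j(x)-2r$. In all other rounds it receives $-1$. Let
$x_t=(u_t,w_t,r_t)$ be the decisions of a uniformly random agent. We show that
\begin{align}\label{eq:goal}
\E\,\#\{t:g_{1,t}(x_t)>\delta\}>N/100.
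\end{align}
Both bounds in (a) follow from \eqref{eq:goal} when $c$ is small.

Suppose that \eqref{eq:goal} fails. Call an index in stage $j$ \emph{bad} if
its active round does not exist, or if $\phi_j(x_t)>3\delta$ in that round. In
the second case, $r_t>\delta$ or $g_{1,t}(x_t)>\delta$. By Chebyshev's
inequality, fewer than $N$ rounds are marked with probability at most
$200N/(199N)^2\le1/100$. The mark of round $t$ is independent of $x_t$. So, by
\eqref{eq:regr}, the expected number of marked rounds with $r_t>\delta$ is at
most
\[
\frac\alpha\delta\sum_{t=1}^T\E r_t
\le\frac{200Nc}{\delta\sqrt k}\le\frac N{100}
\]
when $c$ is small. The expected number of bad indices is therefore at most
$3N/100$.

Pick one index uniformly from each stage, independently of everything else.
The expected number of bad picks is at most $3(k+1)/100\le0.06k$. Let
$(u^j,w^j)$ be the first two parts of the decision in the round picked from
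stage $j$, or zero if that round does not exist. Let $\bar u^j$ be $u^j$ with
its first $j$ coordinates replaced by those of $u^*$. If the pick from stage
$j$ is not bad, then
\begin{align}\label{eq:close}
\|w^j-A\bar u^j\|\le\|w^j-Au^j\|+4\|u^j-\bar u^j\|\le12\delta.
\end{align}
For $j\in[k]$, put $z^j=\bar u^j-\bar u^{j-1}$. Its first $j-1$ coordinates are
zero, and $z^j_j=u_j^*-u_j^{j-1}$. Call $j$ a \emph{hit} if
\begin{align}\label{eq:defhit}
|z_j^j|\ge1/\sqrt k\qquad\text{and}\qquad\|w^j-w^{j-1}-Az^j\|\le24\delta.
\end{align}
No constraint before stage $j$ involves $u_j^*$, so $u^{j-1}$ is independent of
$u_j^*$. The first condition in \eqref{eq:defhit} thus has probability at least
$1/2$. By \eqref{eq:close}, the second holds unless the pick from stage $j-1$
or from stage $j$ is bad. The expected number of hits is at least
$0.5k-0.12k=0.38k$. There are at most $k$ hits, so
\begin{align}\label{eq:many}
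\Prob(\text{at least $k/4$ hits})\ge\frac{0.38-0.25}{0.75}>\frac16.
\end{align}

\noindent{\bf (iii) Part (a): privacy forbids accurate decisions.}
Let $\Prob_0$ describe the same experiment, except that the algorithm is run on
the instance in which every constraint function is $-1$. Given $A$, $u^*$, the
marks, the picks, and the chosen agent, the event in \eqref{eq:many} is
determined by the decisions. The two instances differ for at most $N$ pairs
$(i,t)$. Therefore
\begin{align}\label{eq:group}
\Prob(\text{at least $k/4$ hits})
\le e^{4kd}\,\Prob_0(\text{at least $k/4$ hits}).
\end{align}
Under $\Prob_0$, the vectors $z^j$ and $w^j$ are jointly independent of $A$.
Condition on them. By Lemma~\ref{le:gauss}(a), we may drop the conditioning
$\|A\|\le4$ at the cost of a factor $2$.

Reveal the columns $A_k,A_{k-1},\dots,A_1$ in this order. Since
$Az^j=z_j^jA_j+\sum_{a>j}z_a^jA_a$, whether $j$ is a hit is determined by
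$A_j,\dots,A_k$. Given $A_{j+1},\dots,A_k$, a hit at $j$ requires $A_j$ to lie
in a fixed ball of radius $24\delta\sqrt k=e^{-41}$. By
Lemma~\ref{le:gauss}(b), this has probability at most $e^{-40d}$. So any fixed
set of at least $k/4$ indices consists entirely of hits with probability at
most $e^{-10kd}$. There are at most $2^k$ such sets. The right-hand side of
\eqref{eq:group} is thus at most $2^{k+1}e^{-6kd}\le4e^{-6}<1/6$. This
contradicts \eqref{eq:many} and proves \eqref{eq:goal}.

\noindent{\bf (iv) Part (b).}
Let $\mathcal G_t$ be the directed ring $1\to2\to\dots\to n\to1$ if $B$ divides
$t$, and let it have no edges otherwise. Put
$\ell=B\lfloor n/4\rfloor\ge\Delta/8$. Form $W=\lfloor T/\ell\rfloor$
consecutive windows of $\ell$ rounds, so that $W\ge k$ and $W\ell\ge T/2$.
Within one window, information from agent $1$ reaches only the first
$\lfloor n/4\rfloor+1\le n/2$ agents. Call the other agents \emph{far}.

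Mark each window independently with probability $\alpha=k/(2W)$. For $j\le k$,
agent $1$ receives $|u_j-u_j^*|-2r$ throughout the $j$-th marked window. In all
other rounds it receives $-1$.

Fix a far agent $i$ and a round $t$ in some window. Let $j-1$ be the number of
marked windows before this one. By Markov's inequality, $\Prob(j\le k)\ge1/2$.
Condition on the earlier marks, and suppose that $j\le k$. Then $x_{i,t}$, the
mark of the current window, and $u_j^*$ are independent. If the window is
marked, $|(u_{i,t})_j-u_j^*|\ge1/\sqrt k$, and $r_{i,t}\le1/(4\sqrt k)$, then
$g_{1,t}(x_{i,t})\ge1/(2\sqrt k)$. Hence
\[
\Prob\Big(g_{1,t}(x_{i,t})\ge\frac1{2\sqrt k}\Big)
\ge\frac\alpha2\Big(\frac12-4\sqrt k\,\E r_{i,t}\Big).
\]
Sum over the far agents and the $W\ell$ rounds, divide by $n$, and use
\eqref{eq:regr}. For $c\le1/64$, the expected number of rounds per agent with
violation at least $1/(2\sqrt k)$ is at least
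\[
\frac\alpha2\Big(\frac{W\ell}4-4cT\Big)\ge\frac{\alpha W\ell}{16}
=\frac{k\ell}{32}\ge\frac{k\Delta}{256}.
\]
This proves both bounds in (b).

\end{document}
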